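\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\Median}{\mathrm{Median}}

\title{A Short Proof of the Privacy-Computation Trade-off\\
in Private Repetition and Metaselection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talwar proved that reducing the failure probability of a differentially
private algorithm to $\gamma$, while multiplying its privacy cost by at most
$c$, takes $\gamma^{-\Omega(1/c)}$ black-box calls, even if the calls may be
made on arbitrary datasets. We give a short proof of this theorem directly from
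the definitions. The hard instance is a single coin whose odds decay
exponentially with the distance from a hidden dataset, and its analysis is one
expectation that factors over the records. The proof needs no extension lemma,
no estimate of the volume of a Hamming ball, and no truncation of the running
time. It improves the constants and covers hyperparameter tuning. Changing one
line also removes the $\log\log\frac1\gamma$ gap between the known upper and
lower bounds.
\end{abstract}

\section{Introduction}

The best of $T$ independent runs of a randomized algorithm falls below the
median score of one run with probability at most $2^{-T}$. A failure
probability of $\gamma$ therefore costs only $\log_2\frac1\gamma$ runs. For a
differentially private algorithm there is a second cost, since this procedure
can multiply the privacy parameter by the number of runs. Liu and
Talwar~\cite{LT19} showed that stopping at a random time keeps the privacy
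overhead at $3$, but their algorithm uses about $\frac1\gamma$ runs.
Talwar~\cite{Tal25} proved that no black-box method avoids both costs.

This note gives a simpler proof of his theorem, in the following slightly
stronger form.

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
Suppose that, given any $\eps$-DP mechanism $\M$ as an oracle, the algorithm
$\A$ has these guarantees.
\begin{description}
\item[Privacy:] Its output is $(c\eps,\delta)$-DP.
\item[Utility:] It misses the median score of $\M$ with probability at most
$\gamma$.
\item[Runtime:] Its expected number of calls, on datasets of its choice, is at
most $T$.
\end{description}
If $\delta\le\frac{\eps\gamma}{6\ln 2T}$, then
$T\ge\frac12(4\gamma)^{-1/(6c)}$.
\end{theorem*}

The corresponding bound in~\cite[Theorem~2]{Tal25} is
$T\ge\frac18(8\gamma)^{-1/(40c)}$, for $\delta<\frac{\eps\gamma}{40\ln 8T}$.
We also recover the extension to $K$ hyperparameter settings, where the number
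of calls is multiplied by $K$ (Theorem~\ref{thm:hyper}). Replacing a union
bound by Jensen's inequality gains a further factor of order $c$
(Theorem~\ref{thm:tight}). As a result, $O(\log\frac1\gamma)$ calls force
$c=\Omega(\log\frac1\gamma)$, where the earlier bound gave
$c=\Omega(\log\frac1\gamma/\log\log\frac1\gamma)$.

\subparagraph*{Comparison with the Original Proof:}
We keep Talwar's plan: hide a dataset $v$ on which good outputs are common,
show that $\A$ rarely finds a good output when started elsewhere, and carry
this failure to $v$ by group privacy. The simplification is in the first two
parts.

In~\cite{Tal25} the mechanism is specified at $v$ and outside a Hamming ball
around $v$. The rest of the ball is filled in by the extension lemma of Borgs,
Chayes, Smith and Zadik~\cite{BCSZ18}, which doubles $\eps$. Calls inside and
outside the ball are treated separately, the former by a volume estimate. The
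number of calls is then capped by Markov's inequality, and the per-call bound
is applied to adaptive calls conditioned on that cap.

We instead let the odds of a good output on $u$ be $e^{-\eps|u-v|_H}$, for
every $u$. This mechanism is $\eps$-DP by inspection, so there is nothing to
extend. The odds are a product over the records, so their average over $v$
takes one line, with no ball and no cases. Finally, we add up these odds along
the calls that $\A$ makes when every answer is bad. That list does not depend
on $v$, so linearity of expectation handles both adaptivity and the random
running time.

\subparagraph*{Other Related Work:}
Private amplification goes back to Gupta et al.~\cite{GLMRT10}. Further
algorithms were given by Papernot and Steinke~\cite{PS22} and by Cohen et
al.~\cite{CLNSS23}. Chaturvedi, Henzinger and Upadhyay~\cite{CHU26} prove a
lower bound of a similar shape for private testing, in a model where the
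mechanism is sampled only on the true dataset. For calls on arbitrary datasets,
we know of no earlier proof of the theorem other than Talwar's. Linder et
al.~\cite{LRSS25} and Steinke and Steinke~\cite{SS25} use related hidden
instances to prove query lower bounds for privately evaluating a black-box
function.

Our tools are standard. The hard instance is a two-outcome exponential
mechanism~\cite{MT07}, and the link between privacy and Lipschitz log-odds
appears in~\cite[Section~4]{LT19}. Following an algorithm on an oracle that
never reports success is the usual device in lower bounds for unstructured
search; see, e.g.,~\cite{BBBV97}.

\section{Preliminaries}

A dataset is an element of $D^n$, where $D$ contains at least two records,
which we call $0$ and $1$. We write $|u-v|_H$ for the Hamming distance, and
call $u$ and $v$ \emph{neighbors} when it equals $1$.

\begin{definition*}[\cite{DMNS06}]
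A mechanism $\M$ on $D^n$ is \emph{$(\eps,\delta)$-DP} if
$\Pr[\M(d)\in S]\le e^{\eps}\Pr[\M(d')\in S]+\delta$ for all neighbors $d,d'$
and all events $S$. It is \emph{$\eps$-DP} if this holds with $\delta=0$.
\end{definition*}

We work in the model of~\cite{Tal25}. A mechanism
$\M:D^n\to R\times\mathbb{R}$ returns an object together with a score, denoted
$\val$. Its median score on $d$ is
\[
\Median(\M(d))=\sup\{z:\Pr[\val(\M(d))\ge z]\ge\tfrac12\}.
\]
An \emph{oracle algorithm} $\A$ receives a dataset and may call $\M$ on
adaptively chosen datasets. Each call is answered with fresh randomness, and
$\A$ has no other access to $\M$. Its output $\A^{\M}(d)$ must be one of the
answers it received.

We use one numerical inequality:
\begin{equation}\label{eq:num}
\frac{1+e^{-\eps}}{2}\le e^{-\eps/5}\qquad\text{for }0\le\eps\le3.
\end{equation}
It holds because $e^{\eps/5}+e^{-4\eps/5}$ is convex, equals $2$ at $\eps=0$,
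and is less than $1.92$ at $\eps=3$.

\section{Main Lower Bound}

\begin{theorem}\label{thm:main}
Let $c>0$, $0<\gamma<1$, $0<\eps\le3$, $T\ge e^{\eps}$,
$n\ge\frac{6\ln 2T}{\eps}$ and $0\le\delta\le\frac{\eps\gamma}{6\ln 2T}$.
Suppose that an oracle algorithm $\A$ has these guarantees for every $\eps$-DP
mechanism $\M:D^n\to R\times\mathbb{R}$ and every $d\in D^n$.
\begin{description}
\item[Privacy:] $\A^{\M}$ is $(c\eps,\delta)$-DP.
\item[Utility:] $\Pr[\val(\A^{\M}(d))<\Median(\M(d))]\le\gamma$.
\item[Runtime:] The expected number of calls made by $\A^{\M}(d)$, on whichever
datasets, is at most $T$.
\end{description}
Then $\gamma\ge\frac14(2T)^{-6c}$; that is,
$T\ge\frac12(4\gamma)^{-1/(6c)}$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil\frac{5\ln 2T}{\eps}\rceil$. Since $T\ge e^\eps$, we have
$\ell\le\frac{6\ln 2T}{\eps}$, so $\ell\le n$ and $\ell\delta\le\gamma$. Fix
$r\in R$ and draw $v$ uniformly from $\{0,1\}^{\ell}\times\{0\}^{n-\ell}$. For
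every $u\in D^n$, define
\[
w_v(u)=e^{-\eps|u-v|_H},\qquad
\M_v(u)=
\begin{cases}
(r,1)&\text{with probability }1/(1+w_v(u)^{-1}),\\
(r,0)&\text{with probability }1/(1+w_v(u)).
\end{cases}
\]
Changing one record of $u$ changes each denominator by a factor of at most
$e^{\eps}$, so $\M_v$ is $\eps$-DP. Let $f_v(d)$ be the probability that
$\A^{\M_v}(d)$ has score $0$. We bound $f_v(0^n)$ from both sides.

\medskip\noindent\emph{Lower bound.}
Fix any $u\in D^n$. The first $\ell$ records of $v$ differ from those of $u$
independently, each with probability at least $\frac12$. By~\eqref{eq:num},
\begin{equation}\label{eq:mean}
\E_v\,w_v(u)\le\Bigl(\frac{1+e^{-\eps}}{2}\Bigr)^{\ell}\le e^{-\eps\ell/5}.
\end{equation}
Let $u_1,\dots,u_N$ be the calls that $\A$ makes on input $0^n$ when every
answer is $(r,0)$. This list depends only on the coins of $\A$, so it is
independent of $v$. Also $\E N\le T$, because a constant mechanism is
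$\eps$-DP. With the same coins, $\A^{\M_v}(0^n)$ follows this list for as long
as the answers are $(r,0)$, and if all $N$ answers are $(r,0)$ it outputs
$(r,0)$. A call on $u_i$ has score $1$ with probability at most $w_v(u_i)$.
Averaging over the coins and $v$, a union bound and~\eqref{eq:mean} give
\begin{equation}\label{eq:lower}
\E_v f_v(0^n)\ \ge\ 1-\E\sum_{i=1}^{N}w_v(u_i)\ \ge\ 1-Te^{-\eps\ell/5}
\ \ge\ \frac12.
\end{equation}

\noindent\emph{Upper bound.}
The score of $\M_v(v)$ is a fair bit, so its median is $1$, and utility gives
$f_v(v)\le\gamma$. Privacy gives $f_v(d)\le e^{c\eps}f_v(d')+\delta$ for
neighbors $d,d'$. Walking from $v$ to $0^n$ in at most $\ell$ steps, we get,
for every $v$,
\begin{equation}\label{eq:upper}
f_v(0^n)\le e^{c\eps\ell}(\gamma+\ell\delta).
\end{equation}
The right side is at most $2\gamma(2T)^{6c}$. By~\eqref{eq:lower}, this is at
least $\frac12$.
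\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~2]{Tal25}. The conditions
$\eps\le3$ and $T\ge e^\eps$ are the same, our range of $\delta$ is larger, and
$\frac14(2T)^{-6c}\ge\frac18(8T)^{-40c}$. The statement there leaves $n$
implicit, and its proof takes $D=\{0,1\}$ and
$n=10\lceil\frac{\ln 8T}{\eps}\rceil$, which meets our condition. Some
condition on $n$ is necessary, as $\A$ could ignore its input, call $\M$ on
every dataset $\lceil\log_2\frac1\gamma\rceil$ times, and return the best
answer. We used utility only with the target score $1$, so the bound also holds
when the target is public.

\begin{remark*}
In two cases the odds of every call are almost surely at most
$e^{-\eps\ell}$, and~\eqref{eq:num} is not needed. If $\A$ calls $\M$ only on
its own input, as in~\cite[Theorem~1]{Tal25}, take $v=1^\ell0^{n-\ell}$. If
$D=[0,1]$, draw the first $\ell$ records of $v$ uniformly from $[0,1]$. In
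either case set $\ell=\lceil\frac{\ln 2T}{\eps}\rceil$. Provided that
$\ell\le n$ and $\ell\delta\le\gamma$, the proof gives
$T\ge\frac12e^{-\eps}(4\gamma)^{-1/c}$ for every $\eps>0$.
\end{remark*}

\subsection{Lower Bounds for Hyperparameter Tuning}

A mechanism $\M:D^n\times[K]\to R\times\mathbb{R}$ is called $\eps$-DP if each
$\M(\cdot,j)$ is. A call now names a dataset and a setting $j$. As
in~\cite[Theorem~3]{Tal25}, which the next theorem contains, we hide the
instance behind a random setting.

\begin{theorem}\label{thm:hyper}
Let $c,\gamma,\eps,T,n,\delta$ be as in Theorem~\ref{thm:main}. Suppose that an
oracle algorithm $\A$ has these guarantees for every $\eps$-DP mechanism
$\M:D^n\times[K]\to R\times\mathbb{R}$ and every $d\in D^n$.
\begin{description}
\item[Privacy:] $\A^{\M}$ is $(c\eps,\delta)$-DP.
\item[Utility:]
$\Pr[\val(\A^{\M}(d))<\max_{j}\Median(\M(d,j))]\le\gamma$.
\item[Runtime:] The expected number of calls made by $\A^{\M}(d)$ is at most
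$KT$.
\end{description}
Then $T\ge\frac12(4\gamma)^{-1/(6c)}$.
\end{theorem}

\begin{proof}
Take $\ell$ and $v$ as before, and draw $k\in[K]$ uniformly and independently.
Answer a call $(u,j)$ by $\M_v(u)$ if $j=k$, and by $(r,0)$ otherwise. This
mechanism is $\eps$-DP and its best median at $v$ is $1$. So the probability
$f_{v,k}(0^n)$ that $\A$ outputs score $0$ on input $0^n$
obeys~\eqref{eq:upper}.

Let $(u_i,j_i)_{i\le N}$ be the calls made on input $0^n$ when every answer is
$(r,0)$. They are independent of $(v,k)$, and $\E N\le KT$. The odds of score
$1$ on the $i$th call are $w_i=\mathbf{1}[j_i=k]\,w_v(u_i)$.
By~\eqref{eq:mean},
\begin{equation}\label{eq:total}
\E\sum_{i=1}^N w_i\ \le\ KT\cdot\frac{e^{-\eps\ell/5}}{K}\ =\ Te^{-\eps\ell/5}.
\end{equation}
Thus $\E f_{v,k}(0^n)\ge\frac12$ as in~\eqref{eq:lower}, and again
$\frac12\le2\gamma(2T)^{6c}$.
\end{proof}

\section{Matching the Upper Bound Trade-offs}

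For every integer $t\ge1$, taking the best of $t$ runs of the Liu--Talwar
algorithm solves the problem of Theorem~\ref{thm:hyper} with privacy overhead
$3t$, $\delta=0$, and $O(Kt\gamma^{-1/t})$ expected
calls~\cite[Section~4]{Tal25}. The lower bounds above lack the leading factor
$t$, which matters when $t$ is close to $\log\frac1\gamma$. The same instance
supplies this factor. The case $K=1$ below is private repetition.

\begin{theorem}\label{thm:tight}
Under the hypotheses of Theorem~\ref{thm:hyper}, if
$1\le c\le\ln\frac1\gamma$, then $T\ge\frac{c}{e}\,\gamma^{-1/(5c)}$.
\end{theorem}

\begin{proof}
The derivations of~\eqref{eq:upper} and~\eqref{eq:total} are valid for every
integer $0\le\ell\le n$. In place of the union bound, use
$\frac1{1+w}\ge e^{-w}$ and Jensen's inequality:
\[
e^{c\eps\ell}(\gamma+\ell\delta)\ \ge\ \E f_{v,k}(0^n)
\ \ge\ \E\prod_{i=1}^N\frac1{1+w_i}
\ \ge\ \exp\Bigl(-\E\sum_{i=1}^N w_i\Bigr)
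\ \ge\ \exp\bigl(-Te^{-\eps\ell/5}\bigr).
\]
Taking $\ell=0$ shows that $T\ge\ln\frac1\gamma\ge c$. Now take
$\ell=\lceil\frac5\eps\ln\frac Tc\rceil$, which lies between $0$ and
$\frac{6\ln 2T}{\eps}$. Then $\ell\delta\le\gamma$, $Te^{-\eps\ell/5}\le c$,
and $\eps\ell\le5\ln\frac Tc+3$. Taking logarithms,
\[
\ln\frac1\gamma\ \le\ \ln2+c\Bigl(5\ln\frac Tc+3\Bigr)+c
\ \le\ 5c\ln\frac{eT}{c}.\qedhere
\]
\end{proof}

For $3\le c\le\ln\frac1\gamma$, the choice $t=\lfloor c/3\rfloor$ uses
$O(Kc\gamma^{-6/c})$ calls, while Theorem~\ref{thm:tight} requires
$\Omega(Kc\gamma^{-1/(5c)})$. The bounds thus agree, up to constant factors in
$c$, over this whole range. In particular, suppose that
$T\le B\ln\frac1\gamma$ in Theorem~\ref{thm:tight}, for a constant $B$. Then
$x=\frac1c\ln\frac1\gamma$ satisfies $e^{x/5}\le eBx$. Hence $x$ is bounded and
$c=\Omega(\log\frac1\gamma)$.

\section{Conclusions}

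The trade-off between privacy and computation in private repetition is
witnessed by one explicit coin, and follows from a first-moment bound and group
privacy. The same coin shows that among algorithms making
$O(\log\frac1\gamma)$ calls, naive repetition has optimal privacy overhead up
to a constant factor, in the range of $\delta$ considered here. We have not
determined the exact exponent of $\frac1\gamma$ for fixed $c$. For real-valued
records, $\eps<1$ and $c>2$, it is at least $\frac1c$ by the remark in
Section~3. It is at most $\frac1{c-2}$, since
$O((2/\gamma)^{1/(c-2)}\log\frac1\gamma)$ calls
suffice~\cite[Theorem~3]{CLNSS23}.

\begin{thebibliography}{99}

\bibitem{BBBV97}
C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani.
Strengths and weaknesses of quantum computing.
\emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{BCSZ18}
C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik.
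Private algorithms can always be extended.
arXiv:1810.12518, 2018.

\bibitem{CHU26}
A.~Chaturvedi, M.~Henzinger, and J.~Upadhyay.
Near-optimal generalized private testing.
arXiv:2605.21601, 2026.

\bibitem{CLNSS23}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer.
Generalized private selection and testing with high confidence.
In \emph{ITCS}, 2023. Numbering follows arXiv:2211.12063.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{GLMRT10}
A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar.
Differentially private combinatorial optimization.
In \emph{SODA}, 2010.

\bibitem{LRSS25}
E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke.
Privately evaluating untrusted black-box functions.
arXiv:2503.19268, 2025.

\bibitem{LT19}
J.~Liu and K.~Talwar.
Private selection from private candidates.
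In \emph{STOC}, 2019. Numbering follows arXiv:1811.07971.

\bibitem{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem{PS22}
N.~Papernot and T.~Steinke.
Hyperparameter tuning with Renyi differential privacy.
In \emph{ICLR}, 2022.

\bibitem{SS25}
G.~F. Steinke and T.~Steinke.
Privately estimating black-box statistics.
arXiv:2510.00322, 2025.

\bibitem{Tal25}
K.~Talwar.
Privacy-computation trade-offs in private repetition and metaselection.
In \emph{FORC}, LIPIcs 329, Article~1, 2025.
Numbering follows arXiv:2410.19012.

\end{thebibliography}

\end{document}
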